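# An inverse theorem for Monte Carlo guided diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) turns a diffusion prior into a consistent posterior sampler for linear inverse problems. Cardoso, Janati El Idrissi, Le Corff and Moulines tested this idea on a mixture of a few isotropic Gaussians, observed through a randomly oriented operator. We ask which other priors pass such a test when a fixed fraction of the directions is observed. For the particle filter attached to their noisy-to-noiseless reduction, with the error measured on trajectories, essentially none do. For every prior with finite moments, three quantities agree up to a squared logarithm: the logarithm of the number of particles needed, the information cost of writing the noised prior as an approximate mixture of isotropic Gaussians, and the mean squared norm of the traceless part of the denoiser's Jacobian.

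## 1 Introduction

We consider the problem $Y=AX_0+\sigma_yG$, where $X_0\in\mathbb R^d$ has prior $\pi$, the matrix $A$ has rank $d_y<d$, $\sigma_y>0$, and $G$ is standard Gaussian. When $\pi$ is represented by a diffusion model, Cardoso et al. (2023) read $Y$ as a *noiseless* observation of the diffusion path, in which each singular direction is seen at its own time. They derive two SMC samplers from this identity: `MCGdiff`, and a noisy version of `SMCdiff` (Trippe et al., 2023), given in their Appendix A.

Their experiment with a closed-form posterior uses a mixture of 25 isotropic Gaussians and an operator with uniformly random singular vectors. It is run with $d$ up to 800, but with $d_y\le4$. Imaging problems often have $d_y$ comparable to $d$. This leads to an **inverse question**: if the sampler still works in that regime with a moderate number of particles, what must the prior look like? We show that it must look like the prior of that experiment.

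### Contributions

- We bound the number of particles from below, for every prior, by the exponential of an explicit effective dimension: the anisotropy of the denoiser's Jacobian.
- We bound it from above, for every operator, in terms of the complexity of the prior as a mixture of isotropic Gaussians.
- We prove that the anisotropy controls the mixture complexity up to a squared logarithm. This characterizes the priors for which subexponentially many particles suffice.

**Background and notations.** The prior has finite moments of all orders and is otherwise arbitrary. The forward process $(X_t)$ is a Brownian motion started from $X_0\sim\pi$. We write $p_t$ for the law of $X_t$ and $T_t=\operatorname{tr}\operatorname{Cov}(X_t)$. The variance preserving chain is recovered as $\bar\alpha_k^{1/2}X_{t_k}$ with $t_k=1/\bar\alpha_k-1$.

Given $0<t_0<\dots<t_n$, let $P$ be the law of $(X_{t_0},\dots,X_{t_n})$. A *model* is a law
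$$\hat P(x_{0:n})=\hat p_n(x_n)\prod_{k<n}\hat p_k(x_k|x_{k+1})$$
whose factors are Gaussian, with arbitrary means and with covariances that are positive multiples of $\mathrm I$. Its error is $\varepsilon=\mathsf{KL}(P\|\hat P)$. With the exact score, $\varepsilon$ can be made arbitrarily small by extending and refining the grid (Benton et al., 2024).

For a matrix $H$, we write $\|H\|$ for the Frobenius norm and $H^\circ=H-d^{-1}(\operatorname{tr}H)\mathrm I$ for the traceless part. The letter $C$ denotes universal constants.

**Related works.** SMC samplers for diffusion posteriors were also developed by Wu et al. (2023) and Dou and Song (2024). Matching measurement noise to diffusion noise along singular directions appears in Kawar et al. (2021). Strasman et al. (2026) prove non-asymptotic upper bounds for SMC samplers under dissipativity and growth conditions. Aghapour et al. (2026) give information-theoretic guarantees for projection-based conditioning, in the spirit of our one-particle bound.

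Weight collapse is classical for importance sampling (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018), and effective dimensions are known for linear Gaussian models (Agapiou et al., 2017). Gupta et al. (2024) and Bruna and Han (2024) give particular priors that are hard for all algorithms, under complexity assumptions. We treat one family of algorithms and classify all priors. We know of no earlier result that deduces the structure of a prior from the success of a particle filter.

The structural statement descends from the Maxwell–Kac characterization of isotropic Gaussians by independence. See Courtade (2024) for exact versions and Mahvari and Kramer (2022) for stability under weak dependence. Here the dependence may be large, so mixtures are unavoidable, as in Austin (2020) and Eldan et al. (2020). Our Lemma 4 uses the martingale method of the latter paper. Our lower bound rests on a non-asymptotic form of the principle that all directions of a rotation-invariant model share one cavity variance (Opper and Winther, 2001). Reeves and Pfister (2016) prove related statements for i.i.d. priors.

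## 2 The particle cost of a prior

We first take $A$ to be the first $d_y$ rows of $V^T$, with $V$ orthogonal. General operators are covered in Section 2.1. Put $\tau=t_0=\sigma_y^2$. States are written in the basis $V$ and split as $x_k=(\bar x_k,\underline x_k)$ into observed and hidden coordinates.

Since $(X_0,Y)$ has the law of $(X_0,AX_\tau)$, the task is to sample the trajectory given $\bar x_0=Y$. The unconditional backward process then leads from time $\tau$ to time $0$.

**Algorithm 1** (Trippe et al., 2023; Cardoso et al., 2023, Appendix A).

1. Draw $\bar x=\bar x_{0:n}$ by running the forward process from the observation.
2. Draw $N$ particles $\xi_n^j=(\bar x_n,\underline\xi_n^j)$, with hidden parts from $\hat p_n$.
3. For $k=n-1,\dots,0$, select $N$ ancestors independently with weights $\hat p_k(\bar x_k|\xi_{k+1}^j)$. Draw each $\underline\xi_k^j$ from $\hat p_k$ given its ancestor, and set $\xi_k^j=(\bar x_k,\underline\xi_k^j)$.
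4. Return the ancestral line of a uniformly chosen particle.

Let $P^N$ be the law of the output when $Y$ is generated from $\pi$. Set
$$\mathsf{KL}_N=\mathsf{KL}(P\|P^N),\qquad \mathsf{TV}_N=\mathsf{TV}(P,P^N),\qquad \mathsf K=\inf_{N\ge1}\{\log N+\mathsf{KL}_N\}.$$
These errors compare the output with the smoothing distribution, on average over $Y$. When $V$ is random we also average over $V$. We call $\mathsf K$ the *particle cost*.

**Two functionals of the prior.** Let $\chi_u(x)=\mathbb E[X_\tau|X_{\tau+u}=x]=x+u\nabla\log p_{\tau+u}(x)$. The *anisotropy* is
$$\mathcal D_\tau=\sup_{h>0}\int_h^{2h}\mathbb E\big\|\nabla\chi_u(X_{\tau+u})^\circ\big\|^2\,\frac{du}{u}.$$
It lies in $[0,2d]$. The *mixture complexity* of a law $\mu$ is
$$\mathcal G(\mu)=\inf\Big\{I(X;W)+\mathbb E\,\mathsf{KL}\big(\operatorname{Law}(X|W)\,\|\,\mathcal N(a_W,v_W\mathrm I)\big)\Big\}.$$
The infimum is over labels $W$ jointly distributed with $X\sim\mu$, means $a_W$ and variances $v_W>0$. A mixture of $M$ isotropic Gaussians has $\mathcal G\le\log M$.

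**Lower bound.** Let $r=\min(d_y,d-d_y)$, and let $\eta_0>0$ be the universal constant fixed in the proof of Lemma 3.

**(A1)** $V$ is Haar distributed and independent of everything else.

**(A2)** For every $u\in[\tau/d,T_\tau]$, the interval $[\tau+u,\tau+(1+\eta_0)u]$ contains a grid time.

A geometric grid with $O(\log(dT_\tau/\tau))$ points satisfies (A2), as does any refinement of it.

**Proposition 1.** *Assume (A1) and (A2). For every model and every $N$,*
$$\mathcal D_\tau\le C\,\frac dr\,\big(1+\log N+\min\{\mathsf{KL}_N,\ d\,\mathsf{TV}_N\}\big).$$

The proof, in Appendix A.1, uses only two properties of the particle system. The particles at step $k$ do not look at $\bar x_{0:k-1}$, and the output passes through one of them. Other proposals or resampling schemes with these properties therefore obey the same bound.

**Upper bound.** The next result needs neither assumption.

**Proposition 2.** *For every $V$, we have $\mathsf{KL}_1\le\mathcal G(p_\tau)+\varepsilon$. For $\delta\in(0,1)$,*
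$$N\ge256\,n^9\delta^{-5}\,\Gamma\quad\Longrightarrow\quad\mathsf{TV}_N\le3\delta+3\sqrt{\varepsilon/2},$$
*where $\Gamma=2\exp\{(\mathcal G(p_\tau)+3)/\delta\}$. If $\pi$ is a mixture of $M$ isotropic Gaussians, one may take $\Gamma=2M/\delta$.*

**Structure.** The two bounds are linked by a statement about the prior alone.

**Proposition 3.** *Let $L=\log\dfrac{6T_\tau}{\tau(1+\mathcal D_\tau)}$. Then $\mathcal G(p_\tau)\le CL^2(1+\mathcal D_\tau)$.*

Propositions 2 and 3 are proved in Appendices A.2 and A.3.

**Theorem 4.** *Under (A1) and (A2),*
$$\frac{r}{Cd}\,\mathcal D_\tau-1\ \le\ \mathsf K\ \le\ \mathcal G(p_\tau)+\varepsilon\ \le\ CL^2(1+\mathcal D_\tau)+\varepsilon .$$
*Moreover, if $\mathsf{KL}_N\le1$, then $\mathcal G(p_\tau)\le C(d/r)L^2(1+\log N)$.*

*Now let $d\to\infty$ with $\sigma_y$ fixed, $T_0=O(d)$, $d_y/d\to\alpha\in(0,1)$, $\log n=o(d)$ and $\varepsilon\to0$. The following are equivalent:*

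1. *$\mathsf{TV}_N\to0$ for some $N=e^{o(d)}$;*
2. *$\mathcal D_\tau=o(d)$;*
3. *$\mathcal G(p_\tau)=o(d)$;*
4. *$\mathsf{KL}_1=o(d)$.*

*Proof.* The inequalities combine Propositions 1–3. By Proposition 1, each of statements 1 and 4 implies 2. Proposition 3 gives $2\Rightarrow3$, because $z\log^2z\to0$ as $z\to0$. Proposition 2 gives $3\Rightarrow4$. It also gives $3\Rightarrow1$, with $\delta^2=(\mathcal G(p_\tau)+3)/d$. ∎

With one particle, Algorithm 1 is the replacement method. So either that method already has a vanishing relative entropy per coordinate, or no subexponential number of particles can correct it.

The criterion also has a practical meaning. Let $\hat{\mathcal Z}$ be the product of the average weights, which estimates $\mathcal Z=\hat P(\bar x_{0:n-1}|\bar x_n)$. Reweighting the output by $\hat{\mathcal Z}/\mathcal Z$ gives exactly $\hat P(\cdot|\bar x)$, so
$$\mathsf{TV}_N\le\sqrt{\varepsilon/2}+\tfrac12\mathbb E|\hat{\mathcal Z}/\mathcal Z-1|.$$
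Hence the lower bound also applies to the number of particles needed for an accurate likelihood estimate.

**Consequence for `MCGdiff`.** Cardoso et al. (2023) bound the bias of `MCGdiff` by $\mathsf C^y_{0:n}/(N-1)+O(N^{-2})$. Their constant can be written
$$\mathsf C^y_{0:n}=\sum_{k=1}^n\int\frac{(\phi_k^\star)^2}{\phi_k^y}.$$
Here $\phi^\star_k$ is the smoothing marginal, and $\phi_k^y\propto p_{t_k}g_k^y$ for potentials $g_k^y$ chosen by the user. Their potentials involve only the observed coordinates. No choice of this kind avoids the obstruction.

**Proposition 5.** *Assume (A1) and (A2), and use the exact backward kernels. Suppose $g_k^y(x_k)$ depends on $x_k$ only through $\bar x_k$. It may depend arbitrarily on $y$, $V$ and $\pi$. Then $\mathcal D_\tau\le C(d/r)(1+\mathbb E\log\mathsf C^Y_{0:n})$.*

### 2.1 Extension to general linear inverse problems

Let $A$ have singular values $s_1\ge\dots\ge s_{d_y}>0$ and right singular basis $V$. Put $\tau_i=\sigma_y^2/s_i^2$, and $\tau_i=\infty$ for $i>d_y$. Observing $Y$ is equivalent to observing $(V^TX_{\tau_i})[i]$ for $i\le d_y$.

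Take a grid that starts at $t_0=\tau_1$ and contains every finite $\tau_i$. Let $\bar x_k$ consist of the coordinates with $\tau_i\le t_k$. In step 1 of Algorithm 1, coordinate $i$ is now diffused from time $\tau_i$.

Proposition 1 holds for every $1\le r\le\min(d_y,d-d_y)$ with $\tau=\tau_r$. Proposition 2 holds with $\tau=\tau_1$. The appendix proves them in this form.

It follows that a random half-rank projection is nearly the hardest operator. If it has cost $\mathsf K$, then every operator of norm one, at the same noise level, has cost at most $CL^2(1+\mathsf K)$ plus the error of the model used for it.

## 3 Examples

**Mixture models.** For the 25-component prior of Cardoso et al. (2023), we get $\mathsf{KL}_1\le\log25+\varepsilon$ for every operator and in every dimension. The sufficient number of particles in Proposition 2 depends only on $n$ and $\delta$.

**One anisotropic Gaussian.** If $p_\tau$ is Gaussian with covariance eigenvalues $\ell_i$, then $\nabla\chi_u$ has eigenvalues $\ell_i/(\ell_i+u)$. Suppose $k$ of the $\ell_i$ are at least $2h$ and $k$ are at most $h$. For $u\in[h,2h]$, the two groups of eigenvalues are at least $1/6$ apart. Hence $\mathcal D_\tau\ge k\log2/72$, and the cost of a random half-rank projection is at least $k/C-1$.

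**Independent coordinates.** If $\pi=\nu^{\otimes d}$, the Jacobian is diagonal with i.i.d. entries. These are constant only if $\nu$ is Gaussian or a point mass. Otherwise $\mathcal D_\tau=\kappa(d-1)$ with $\kappa=\kappa(\nu,\tau)>0$, so a random half-rank projection needs exponentially many particles. For $V=\mathrm I$, in contrast, $\mathsf{KL}_1\le\varepsilon$. Thus (A1) cannot be dropped.

## 4 Conclusion

For randomly oriented operators of proportional rank, Algorithm 1 avoids exponential cost exactly when the noised prior is an approximate mixture of isotropic Gaussians of low complexity. The Gaussian mixture experiment therefore tests the only class on which this can happen.

The lower bounds concern trajectories, likelihood estimates and the constant $\mathsf C^y_{0:n}$. We do not prove a lower bound for the last state alone, which may forget earlier errors. Potentials that look at the hidden coordinates, as in Wu et al. (2023), are not covered. We have not optimized the factor $L^2$ or the power of $n$.

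## A Proofs

### A.1 Proof of Propositions 1 and 5

#### Preliminary definitions

**Gaussian channels.** For a random vector $\xi$ with finite moments, let $Z(c)=c\xi+B(c)$, where $B$ is an independent Brownian motion. Let $m_c$ and $\Sigma_c$ be the mean and covariance of $\xi$ given $Z(c)$. Set
$$e(c)=\frac{\mathbb E\operatorname{tr}\Sigma_c}{d},\qquad\omega(c)=\mathbb E\|\Sigma_c^\circ\|^2,\qquad\Phi_t(z)=\frac z{1+tz}.$$
The maps $\Phi_t$ form a semigroup, and $1/9\le\Phi_t'\le1$ on $[0,2]$ for $t\le1$.

Let $V$ be Haar and $\mathbf Z=V^TZ$. For $\lambda\in[0,\infty)^d$, let $\mathcal F_\lambda$ be generated by $V$ and the paths $(\mathbf Z(c)[i])_{c\le\lambda_i}$. Given $V$, the endpoints of these paths are sufficient for $\xi$. Put $\Sigma(\lambda)=\operatorname{Cov}(V^T\xi|\mathcal F_\lambda)$ and $M_i(\lambda)=\mathbb E\Sigma_{ii}(\lambda)$.

We use the following formulas (Guo et al., 2005; Reeves et al., 2018). Consider the observation $\mathrm S^{1/2}V^T\xi+G$ with $\mathrm S\succ0$. The gradient in $\mathrm S$ of the mutual information is $\mathbb E\Sigma/2$. The derivative of $\mathbb E\Sigma$ in a symmetric direction $H$ is $-\mathbb E[\Sigma H\Sigma]$. In particular,
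$$\partial_iI(\xi;\mathcal F_\lambda)=\frac{M_i}2,\qquad\partial_jM_i=-\mathbb E\Sigma_{ij}^2,\qquad-e'(c)=\mathbb E\Big(\frac{\operatorname{tr}\Sigma_c}d\Big)^2+\frac{\omega(c)}d.\tag{1}$$
Since $\partial_iM_i\le-M_i^2$ and $\partial_jM_i\le0$,
$$M_i(\lambda')\le\Phi_{\lambda'_i-\lambda_i}(M_i(\lambda))\qquad\text{whenever }\lambda\le\lambda'.\tag{2}$$

Because $V$ is Haar, replacing $\mathrm S$ by $O\mathrm SO^T$, with $O$ orthogonal, replaces $\mathbb E\Sigma$ by $O(\mathbb E\Sigma)O^T$. Differentiate the $(1,d)$ entry of this identity along rotations of the $(1,d)$ plane, at $\mathrm S=\operatorname{diag}\lambda\succ0$. This gives
$$M_d-M_1=(\lambda_1-\lambda_d)\,\mathbb E\big[\Sigma_{11}\Sigma_{dd}+\Sigma_{1d}^2\big].\tag{3}$$

**The diffusion as a channel.** By time inversion, $Z(c)=cX_{\tau+1/c}$ is a channel for $X=X_\tau$, and $\nabla\chi_{1/c}=c\Sigma_c$. Hence
$$\mathcal D_\tau=\sup_{\gamma>0}\int_\gamma^{2\gamma}c\,\omega(c)\,dc.$$
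We have $e(c)\le\min(1/c,T_\tau/d)$. Conditioning on $X_0$ as well shows that $\Sigma_c\succeq\Phi_c(\tau)\mathrm I$. Integrating the last identity of (1) over $[\gamma,\infty)$ therefore gives
$$\int_\gamma^{2\gamma}c\,\omega(c)\,dc\le2\min\{d,\ \gamma T_\tau,\ d/(\tau\gamma)\}.\tag{4}$$

Coordinate $i$ is observed for $c\le\lambda_i^*:=1/(\tau_i-\tau)_+$. The first $r$ of these values are infinite, and the last $r$ are zero. For $b\le a$, let
$$\lambda_i^{a,b}=\min\{a,\max(b,\lambda_i^*)\},\qquad M_i(a,b)=M_i(\lambda^{a,b}),\qquad\mathcal I(a,b)=I(X;\mathcal F_{\lambda^{a,b}}).$$
Define
$$J(\gamma)=\mathcal I(2\gamma,0)-\mathcal I(\gamma,0)-\mathcal I(2\gamma,\gamma)+\mathcal I(\gamma,\gamma).$$
Integrate (1) in $b$, or in $a$. Every coordinate contributes a nonnegative amount to $J$. Keeping the last $r$ coordinates, or the first $r$, gives
$$\int_0^\gamma[M_d(\gamma,b)-M_d(2\gamma,b)]\,db\le\frac{2J(\gamma)}r,\qquad\int_\gamma^{2\gamma}[M_1(a,0)-M_1(a,\gamma)]\,da\le\frac{2J(\gamma)}r.\tag{5}$$
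For $t_k>\tau$, call $1/(t_k-\tau)$ a *grid level*. Let $J^*$ be the maximum of $J$ over grid levels.

**Localization.** Rescaling $X$ moves any given level to $c=1$, and preserves $J$ and the measure $c\,\omega(c)\,dc$. Conditionally on $Z(1)$, put
$$\xi=X-m_1,\qquad\zeta=m_1-Z(1),\qquad w=\mathbb E[|\xi|^2|Z(1)]/d.$$
Then $\xi+\zeta=-B(1)$, the process $Z(1+c)-Z(1)-cm_1$ is a channel for $\xi$, and $V$ is still Haar.

Let $q=\mathbb E[|B(1)|^2|Z(1)]/d=w+|\zeta|^2/d$, let $\Omega=\{q\le2\}$, and let $\theta=\operatorname{Var}(|\xi+\zeta|^2|Z(1))/d^2$. We have $\mathbb Eq=1$ and $\operatorname{Var}q\le2/d$. Also $q\le2(q-1)^2$ outside $\Omega$. Hence
$$\mathbb E[q;\Omega^c]\le4/d,\qquad\mathbb P(\Omega^c)\le2/d,\qquad\mathbb E\theta\le2/d.\tag{6}$$

The propositions follow from three lemmas, proved below.

**Lemma 1.** *$J^*\le\log N+\min\{\mathsf{KL}_N,\ 4+2d\,\mathsf{TV}_N\}$.*

**Lemma 2.** *Let $\xi$ be centred with $w=\mathbb E|\xi|^2/d\le2$, and let $\zeta$ be a fixed vector with $|\zeta|^2\le2d$. For $h\in(0,1]$, put*
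$$\Theta_h=\frac{\operatorname{Var}|\xi+\zeta|^2}{d^2}+\frac1{hd}+\frac1d\int_0^h\omega .$$
*Then $0\le\Phi_h(w)-e(h)\le C\Theta_h$. If $\lambda\in[0,h]^d$ equals $c$ on a set $\mathcal B$ of $r$ indices, then $\Sigma_{\mathcal B}=r^{-1}\sum_{i\in\mathcal B}\Sigma_{ii}(\lambda)$ satisfies*
$$\mathbb E(\Sigma_{\mathcal B}-\Phi_c(w))^2\le C(\Theta_h+1/r).$$

**Lemma 3.** *Under (A1) and (A2), $\mathcal D_\tau\le C(d/r)(1+J^*)$.*

*Proof of Proposition 1.* Combine Lemmas 1 and 3. ∎

*Proof of Proposition 5.* Jensen's inequality gives $\log\mathsf C^y_{0:n}\ge\mathsf{KL}(\phi_k^\star\|\phi_k^y)$ for each $k$. Under $\phi_k^y$, the law of $\underline x_k$ given $\bar x_k$ is the same as under $p_{t_k}$. The chain rule then gives
$$\mathbb E\log\mathsf C^Y_{0:n}\ge I(\underline x_k;Y|\bar x_k,V).$$
The variable $\mathsf O$ in (7) below is drawn from a Brownian bridge between $Y$ and $\bar x_k$. By data processing, the right side is at least $J(1/(t_k-\tau))$. Apply Lemma 3. ∎

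#### Proof of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Fix $\gamma=1/(t_k-\tau)$ and let $\ell_i=\min(\lambda_i^*,2\gamma)$. Put
$$\mathsf H=(V,\bar x_{k:n}),\qquad\mathsf U=\underline x_k,\qquad\mathsf O=(\mathbf Z(\ell_i)[i])_{i:\lambda_i^*>\gamma}.$$
Adjoin $\mathsf O$ to both $P$ and $P^N$ by Brownian interpolation of $\bar x$. This changes neither divergence. Under $P$, the variables $\mathsf U$ and $\mathsf O$ are independent given $(X,\mathsf H)$. By sufficiency,
$$I(\mathsf U;\mathsf O|\mathsf H)=I(X;\mathsf O|\mathsf H)-I(X;\mathsf O|\mathsf U,\mathsf H)=J(\gamma).\tag{7}$$

Given $(\mathsf H,\mathsf O)$, the average law $\nu$ of the $N$ hidden parts at step $k$ depends only on $\mathsf H$. The output uses one of them, so
$$P^N(d\mathsf U|\mathsf O,\mathsf H)\le N\nu(d\mathsf U|\mathsf H).\tag{8}$$
Therefore
$$\mathsf{KL}_N\ge\mathbb E\,\mathsf{KL}(P_{\mathsf U|\mathsf O,\mathsf H}\|\nu)-\log N\ge J(\gamma)-\log N.$$

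For total variation, let $\iota=\log[P(\mathsf O|\mathsf U,\mathsf H)/P(\mathsf O|\mathsf H)]$. By (8), $\mathbb E_{P^N}e^\iota\le N$. Hence $P(\iota>\log N+z)\le\mathsf{TV}_N+e^{-z}$.

We also need a crude tail bound. As a Gaussian mixture, $P(\mathsf O|\mathsf U,\mathsf H)$ is at most $\prod_i(2\pi(\ell_i-\gamma))^{-1/2}$. Let $Q(\mathsf O|\mathsf H)$ be the product Gaussian density with means $\ell_i\mathbf Z(\gamma)[i]/\gamma$ and variances $\ell_i(\ell_i-\gamma)/\gamma$. Under $P$, its exponent is $-\Xi/2$, where $\Xi$ is chi-squared with at most $d$ degrees of freedom. Thus
$$e^\iota\le2^{d/2}e^{\Xi/2}\,Q(\mathsf O|\mathsf H)/P(\mathsf O|\mathsf H).$$
Hölder's inequality gives $\mathbb E_Pe^{\iota/3}\le2^{d/6}(\mathbb Ee^{\Xi/4})^{2/3}\le2^{d/2}$. So $P(\iota>2d+z)\le e^{-z/3}$.

Integrating the two tail bounds yields $J(\gamma)=\mathbb E_P\iota\le\log N+2d\,\mathsf{TV}_N+4$. ∎

*Proof of Lemma 2.* We first bound $\operatorname{Var}|\xi|^2$. We have
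$$\operatorname{Cov}\xi=\mathbb E\Sigma_h+\int_0^h\mathbb E\Sigma_c^2\,dc,\qquad\mathbb E\Sigma_h\preceq\mathrm I/h.$$
Also $\|\Sigma_c^2\|_{\rm op}\le2(\operatorname{tr}\Sigma_c/d)^2+2\|\Sigma_c^\circ\|^2$. By (1),
$$\|\operatorname{Cov}\xi\|_{\rm op}\le1/h+2w+2\int_0^h\omega.$$
Writing $|\xi|^2=|\xi+\zeta|^2-2\langle\xi,\zeta\rangle-|\zeta|^2$ now gives $\operatorname{Var}|\xi|^2\le Cd^2\Theta_h$.

Let $F=\Phi_c(w)$. The linear estimator $FZ(c)$ of $\xi$ has error $E=(\xi-wB(c))/(1+cw)$. This error satisfies
$$\mathbb E|E|^2=dF,\qquad\operatorname{Var}|E|^2\le\operatorname{Var}|\xi|^2+Cd.$$
Put $Q=r^{-1}\sum_{i\in\mathcal B}(V^TE)[i]^2$. It equals $|E|^2/d$ times an independent rescaled beta variable with mean 1 and variance at most $2/r$. Hence $\mathbb EQ=F$ and $\operatorname{Var}Q\le C(\Theta_h+1/r)$.

Let $\bar Q=\mathbb E[Q|\mathcal F_\lambda]$, so that $\bar Q\ge\Sigma_{\mathcal B}\ge0$. Considering the two signs of $\Sigma_{\mathcal B}-F$ separately shows that
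$$|\Sigma_{\mathcal B}-F|\le|\bar Q-F|+\min(\bar Q-\Sigma_{\mathcal B},F).$$
Consequently, for $i\in\mathcal B$,
$$\mathbb E(\Sigma_{\mathcal B}-F)^2\le C(\Theta_h+1/r)+4(F-M_i(\lambda)).\tag{9}$$

Let $g(c)=\Phi_c(w)-e(c)$, which is nonnegative by (2). Use (1), and then (9) with $\lambda=(c,\dots,c)$ and all $d$ indices:
$$g'(c)\le\operatorname{Var}(\operatorname{tr}\Sigma_c/d)+\omega(c)/d\le C\Theta_h+4g(c)+\omega(c)/d.$$
Since $g(0)=0$, Grönwall's lemma gives $g(h)\le C\Theta_h$. Finally, (2) gives
$$g(h)\ge\Phi_{h-c}(F)-\Phi_{h-c}(M_i(\lambda))\ge(F-M_i(\lambda))/9.$$
Inserting this in (9) finishes the proof. ∎

*Proof of Lemma 3.* Let $\eta\le1/5$, to be chosen below, and set $\eta_0=\eta/2$. Until that choice, $C$ does not depend on $\eta$.

Take a level $\gamma_0\in[1/T_\tau,d/(2\tau)]$ and rescale it to 1. By (A2), there are grid levels $1+\gamma$ and $1+\gamma'$ with $\gamma\in[\eta,2\eta]$ and $\gamma'\in[3\eta,4\eta]$.

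Condition on $Z(1)$ and work on $\Omega$. Tildes denote conditional quantities with levels shifted by 1. For example, $\tilde M_i(a,b)=\mathbb E[\Sigma_{ii}(\lambda^{1+a,1+b})|Z(1)]$. For $b\in(0,\eta]$ and $a\in[4\eta,5\eta]$, identity (3) reads
$$\tilde M_d-\tilde M_1=(a-b)(\tilde M_1\tilde M_d+\varrho),\qquad\varrho=\widetilde{\operatorname{Cov}}(\Sigma_{11},\Sigma_{dd})+\tilde{\mathbb E}\Sigma_{1d}^2.$$
Hence
$$\tilde M_1(a,b)\ge\Phi_{a-b}(\tilde M_d(a,b))-5\eta\varrho_+.\tag{10}$$

By permutation invariance, the covariance in $\varrho$ equals that of the averages over the first $r$ and the last $r$ indices. Lemma 2 bounds it. Moreover, (1) gives $r\tilde{\mathbb E}\Sigma_{1d}^2\le-\partial_a\tilde M_d$ for almost every $a$. Thus
$$\varrho_+\le C(\Theta_{5\eta}+1/r)-\partial_a\tilde M_d(a,b)/r.\tag{11}$$

Introduce the nonnegative differences
$$j_1=\tilde M_d(\gamma,b)-\tilde M_d(a,b),\qquad j_2=\tilde M_1(a,b)-\tilde M_1(a,\gamma').$$
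Apply (2), then (10), then (2) again:
$$\begin{aligned}\Phi_{a-\gamma'}(\tilde e(\gamma'))&\ge\tilde M_1(a,\gamma')\\&\ge\Phi_{a-b}(\tilde M_d(\gamma,b))-j_1-j_2-5\eta\varrho_+\\&\ge\Phi_{a-\gamma}(\tilde e(\gamma))-j_1-j_2-5\eta\varrho_+.\end{aligned}$$
On the other hand, (1) gives
$$\frac d{dc}\Phi_{a-c}(\tilde e(c))=\Phi'_{a-c}(\tilde e)\,(\tilde e'+\tilde e^2)\le-\frac{\tilde\omega(c)}{9d}.$$
Together these yield
$$\frac1{9d}\int_{2\eta}^{3\eta}\tilde\omega\le j_1+j_2+5\eta\varrho_+.$$

Average over $a$ and $b$, and take the expectation on $\Omega$. By (5), each of $j_1$ and $j_2$ contributes at most $2J^*/(r\eta)$. The average of $-\partial_a\tilde M_d$ is at most $2/\eta$. Outside $\Omega$, use $\int_0^\infty\tilde\omega\le dq$. With (6) and (11), we obtain
$$\int_{1+2\eta}^{1+3\eta}c\,\omega(c)\,dc\le\frac{Cd}{r\eta}(1+J^*)+C\eta\int_1^{1+5\eta}c\,\omega(c)\,dc.\tag{12}$$
For the remaining levels $\gamma_0$, the left side is at most 4 by (4). So (12) holds at every scale.

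Let $\rho=(1+3\eta)/(1+2\eta)$ and $\mathcal D'=\sup_\gamma\int_\gamma^{\rho\gamma}c\,\omega(c)\,dc$, which is at most $2d$. Since $\rho^7\ge1+5\eta$, inequality (12) gives
$$\mathcal D'\le\frac{Cd}{r\eta}(1+J^*)+7C\eta\,\mathcal D'.$$
Fix $\eta$ so that $7C\eta\le1/2$. The lemma follows from $\mathcal D_\tau\le\lceil\log2/\log\rho\rceil\,\mathcal D'$. ∎

### A.2 Proof of Proposition 2

Take a label $W$ for $X_{t_0}$, with the later Brownian increments independent of $(W,X_{t_0})$. Let $P_W$ be the law of the trajectory given $W$. Let $Q_W$ be its law when $X_{t_0}\sim\mathcal N(a_W,v_W\mathrm I)$. The two terms in the definition of $\mathcal G$ are
$$I_W=\mathbb E\log(dP_W/dP),\qquad K_W=\mathbb E\log(dP_W/dQ_W).$$
Under $Q_W$, the coordinates are independent in the basis $V$. A coordinate observed at step $k$ is also observed at all larger steps. Hence
$$Q_W(\bar x_{l:k-1}|x_{k:n})=Q_W(\bar x_{l:k-1}|\bar x_{k:n})\qquad(l<k).\tag{13}$$

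**One particle.** Write $x_{>k}=x_{k+1:n}$. Since $P^1=P(\bar x)\prod_k\hat P(\underline x_k|\bar x_k,x_{>k})$,
$$\mathsf{KL}_1=\sum_k\mathbb E\log\frac{P(\underline x_k|\bar x_k,x_{>k})}{\hat P(\underline x_k|\bar x_k,x_{>k})}+\mathbb E\log\frac{\prod_kP(\bar x_k|x_{>k})}{P(\bar x)}.$$
The first sum is at most $\varepsilon$ by the chain rule.

In the last numerator, replacing $P$ by $P_W$ cannot decrease the expectation. Replacing $P_W$ by $Q_W$ then decreases it by at most $K_W$. By (13), what remains is
$$\mathbb E\log\frac{Q_W(\bar x)}{P(\bar x)}\le\mathbb E\log\frac{P_W(\bar x)}{P(\bar x)}\le I_W.$$
Taking the infimum over $W$ proves the first claim.

**$N$ particles.** For $l<k$, put
$$G_{k,l}=\frac{\hat P(\bar x_{l:k-1}|x_{k:n})}{\hat P(\bar x_{l:k-1}|\bar x_{k:n})}.$$
Let $\mathbb E_x$ refer to the conditional particle filter with one line frozen at $x$. We use two standard identities (Andrieu et al., 2018; Huggins and Roy, 2019; Cardoso et al., 2023, Appendix B.1):
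$$\frac{dP^N(\cdot|\bar x)}{d\hat P(\cdot|\bar x)}(x)=\mathbb E_x\frac{\mathcal Z}{\hat{\mathcal Z}},\qquad\mathbb E_x\frac{\hat{\mathcal Z}}{\mathcal Z}=\sum_{p=0}^n\frac{(N-1)^{n-p}}{N^n}\sum_{n\ge k_1>\dots>k_p\ge1}\ \prod_{j=1}^pG_{k_j,k_{j+1}},$$
where $k_{p+1}=0$. The second follows by separating the frozen particle in each average of weights. With $G_*=\max G_{k,l}$, Jensen's inequality bounds the density below by
$$(1+G_*/N)^{-n}\ge1-nG_*/N.$$

Write $o=\bar x_{l:k-1}$. By (13),
$$G_{k,l}=\frac{\hat P(o|x_{k:n})}{P_W(o|x_{k:n})}\cdot\frac{P_W(o|x_{k:n})}{Q_W(o|x_{k:n})}\cdot\frac{Q_W(o|\bar x_{k:n})}{P_W(o|\bar x_{k:n})}\cdot\frac{P_W(o|\bar x_{k:n})}{\hat P(o|\bar x_{k:n})}.$$
Divide the second factor by $dP_W/dQ_W$ and the fourth by $dP_W/d\hat P$. Each of the four factors is then a probability density divided by the density of $P_W$, so it has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$,
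$$G_*\le\Big(\frac{4n^2}\delta\Big)^4\,\frac{dP_W}{dQ_W}\,\frac{dP_W}{dP}\,\frac{dP}{d\hat P}.$$

The last ratio exceeds 2 with probability at most $2\,\mathsf{TV}(P,\hat P)\le2\sqrt{\varepsilon/2}$. The product of the other two ratios exceeds $\Gamma/2$ with probability at most $\delta$, in both cases of the proposition:

- In general, choose $W$ with $I_W+K_W\le\mathcal G+1$. The positive part of the logarithm of the product then has mean at most $\mathcal G+3$.
- For a mixture, take $W$ to be the component. The product is then at most the inverse weight of $W$, whose mean is at most $M$.

Outside these three events, $nG_*/N\le\delta$.

Finally, factor $dP^N/dP$ through the law $P(\bar x)\hat P(\cdot|\bar x)$, which is within $\sqrt{\varepsilon/2}$ of $P$ by Pinsker's inequality. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,
$$\mathsf{TV}_N=\mathbb E_P(1-dP^N/dP)_+\le3\delta+3\sqrt{\varepsilon/2}.\qquad∎$$

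### A.3 Proof of Proposition 3

For a channel $Z$ with input $X$, and for $v>0$, define
$$\Delta_c=Z(2c)-Z(c)-cm_c,\qquad\mathsf r_c(v)=m_{2c}-m_c-\Phi_{2c}(v)\Delta_c.$$
The residual $\mathsf r_c(v)$ vanishes when $X$ is Gaussian with covariance $v\mathrm I$. For $\rho\in[1,2]$, let $f_\rho(z)=\rho z/(1+(\rho-1)z)$.

**Lemma 4.** *For every $X$ with finite moments and every $v>0$,*
$$\mathcal G(\operatorname{Law}X)\le C\int_0^\infty\mathbb E|\mathsf r_c(v)|^2\,dc.$$

**Lemma 5.** *Let $z_0,\dots,z_K\in[0,1]$ satisfy $|z_{k+1}-f_2(z_k)|\le\delta$. There is an orbit $z'_{k+1}=f_2(z'_k)$ in $[0,1]$ with $\max_k|z_k-z'_k|\le9\delta$.*

*Proof of Proposition 3.* Rescale so that $\tau=1$. Put $D=1+\mathcal D_\tau\le3d$ and $\Lambda=e^L=6T_\tau/D\ge2$. Let
$$\beta_c=c\operatorname{tr}\Sigma_c/d,\qquad\hat\beta_c=\min(\beta_c,1),\qquad\psi_c(v)=\frac{cv}{1+cv}.$$
Note that $\psi_{\rho c}=f_\rho(\psi_c)$.

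Localize at level $c$, so that $w=\beta_c$. Apply Lemma 2 on $\Omega$, with $h=1$ and all $d$ indices. Here $\mathbb E[\Theta_1;\Omega]\le3D/d$, and (6) controls $\Omega^c$. We obtain
$$\mathbb E\big(\hat\beta_{\rho c}-f_\rho(\hat\beta_c)\big)^2\le\frac{CD}d,\qquad c\,\mathbb E\Big|m_{2c}-m_c-\frac{\beta_c}{c(1+\beta_c)}\Delta_c\Big|^2\le CD.\tag{14}$$
The first bound uses that $f_\rho$ commutes with truncation at 1. In the second, the left side equals $d\,\mathbb E[\Phi_1(w)-\tilde e(1)]$ by Pythagoras' theorem.

**Choosing a variance.** Cover $\mathcal R=[\Lambda^{-2},\Lambda^2]$ by at most $CL$ dyadic levels, and apply Lemma 5 to $\hat\beta$ along them. Bound the largest squared increment error by the sum of the squared errors. Every orbit has the form $\psi_c(v)$ with $v\in[0,\infty]$. Using (14) again between dyadic levels, we find a function $\tilde v$ of the path $Z$ such that
$$\mathbb E(\hat\beta_c-\psi_c(\tilde v))^2\le CLD/d\qquad(c\in\mathcal R).\tag{15}$$

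We have $\mathbb E\hat\beta_{1/\Lambda}^2\le T_\tau/(\Lambda d)\le D/d$. Since $\beta_c\ge c/(1+c)$, we also have $(1-\hat\beta_\Lambda)^2\le D/d$. Thus (15) at $c=\Lambda^{\pm1}$ gives
$$\mathbb P(|\log\tilde v|>L)\le CLD/d.$$
Round $\log\tilde v$ to a $\Lambda^{-1/2}$-net of $[-L,L]$. As $\psi_c$ is Lipschitz in $\log v$ and $1/\Lambda\le D/d$, this preserves (15). The rounded variable has entropy at most $CL$.

**Making it independent of the noise.** Let $Z'$ be a copy of $Z$ that is conditionally independent of it given $X$. Let $R$ be the rounded variance computed from $Z'$.

Both $(Z(c),Z(c)+Z'(c))$ and $(Z'(c),Z(c)+Z'(c))$ have the law of $(Z(c),Z(2c))$. By (14), $f_2(\hat\beta_c)$ and $f_2(\hat\beta_c')$ are therefore close to the same variable. Since $f_2'\ge1/2$ on $[0,1]$, we get $\mathbb E(\hat\beta_c-\hat\beta'_c)^2\le CD/d$.

So (15) holds with $R$ in place of $\tilde v$. Moreover, $B$ is independent of $(X,R)$.

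**Bounding the residual.** We have $c\Phi_{2c}(v)=\psi_c(v)/(1+\psi_c(v))$. Also $\mathbb E(\beta_c-1)_+^2\le\operatorname{Var}q\le2/d$. Hence
$$g_c=\Big|\frac{\beta_c}{1+\beta_c}-c\Phi_{2c}(R)\Big|\le1$$
satisfies $\mathbb Eg_c^2\le CLD/d$ on $\mathcal R$.

Next, $\Delta_c=\mathbb E[B(c)|Z(c)]-B(c)+(B(2c)-B(c))$. So $|\Delta_c|^2/(cd)$ is at most
$$\Xi=\frac3{cd}\Big(\mathbb E[|B(c)|^2|Z(c)]+|B(c)|^2+|B(2c)-B(c)|^2\Big),$$
which has mean 9 and variance at most $C/d$. It follows that $\mathbb E[g_c^2\Xi]\le10\,\mathbb Eg_c^2+C/d$. With (14),
$$c\,\mathbb E|\mathsf r_c(R)|^2\le CLD\qquad(c\in\mathcal R).$$

For $c\le\Lambda^{-2}$, we use $\mathbb E|\Delta_c|^2\le2cd$ to get
$$\mathbb E|\mathsf r_c(R)|^2\le2T_\tau+4\Lambda^2cd\le6T_\tau.$$

For $c\ge\Lambda^2$, put $\mathsf s_c=cm_c-Z(c)$. Then $\mathbb E|\mathsf s_c|^2=cd(1-\mathbb E\beta_c)\le d$, and
$$(1+2cR)\,\mathsf r_c(R)=m_{2c}-m_c+R(\mathsf s_{2c}-\mathsf s_c).$$
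Since $R\ge1/\Lambda$ and $\mathbb E|m_{2c}-m_c|^2\le d/c$, this gives $\mathbb E|\mathsf r_c(R)|^2\le3d/c^2$.

Each of the two tails contributes at most $D$. Hence $\int_0^\infty\mathbb E|\mathsf r_c(R)|^2dc\le CL^2D$.

**Conditioning on the variance.** Given $R$, the process $Z$ is a channel for $\operatorname{Law}(X|R)$. Let $m_c^R$ be its posterior mean. By (1),
$$\frac12\int_0^\infty\mathbb E|m_c^R-m_c|^2dc=\lim_{c\to\infty}I(R;Z(c))\le H(R)\le CL.$$
Replacing $m$ by $m^R$ changes $\mathsf r_c(R)$ by at most $|m^R_{2c}-m_{2c}|+|m_c^R-m_c|$. Lemma 4, applied given $R$ with $v=R$, yields
$$\mathcal G(p_\tau)\le H(R)+\mathbb E\,\mathcal G(\operatorname{Law}(X|R))\le CL^2D.\qquad∎$$

#### Proof of Lemmas 4 and 5

*Proof of Lemma 4.* Rescale so that $v=1$. The filtering equations are $dZ=m_c\,dc+d\tilde B$ and $dm_c=\Sigma_c\,d\tilde B$, where $\tilde B$ is a Brownian motion. So $\mu_c=(1+c)m_c-Z(c)$ is a martingale, with
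$$d\mu_c=(1+c)H_c\,d\tilde B,\qquad H_c=\Sigma_c-\mathrm I/(1+c).$$
Put $\varphi(c)=\mathbb E\|H_c\|^2$ and $\mathcal A=\int_0^\infty c\,\varphi(c)\,dc$.

Since $\mu_{2c}-\mu_c=(1+2c)\mathsf r_c(1)$, we have $\mathbb E|\mathsf r_c(1)|^2\ge\frac14\int_c^{2c}\varphi$. Thus $\mathcal A\le8\int_0^\infty\mathbb E|\mathsf r_c(1)|^2dc$, and it suffices to prove $\mathcal G\le C\mathcal A$.

Choose $\gamma\in[1,2]$ with $\varphi(\gamma)\le\mathcal A$. Set $W=\mu_\gamma+G$, with $G$ an independent standard Gaussian vector.

For the input $\mathcal N(a,\mathrm I)$, the channel has drift $(a+Z(c))/(1+c)$. This differs from $m_c$ by $(\mu_c-a)/(1+c)$. Its marginal at level $\gamma$ is $Q_a=\mathcal N(\gamma a,\gamma(1+\gamma)\mathrm I)$. Girsanov's formula and sufficiency give
$$\mathsf{KL}(\operatorname{Law}Z(\gamma)\|Q_0)=\frac12\int_0^\gamma\frac{\mathbb E|\mu_c|^2}{(1+c)^2}\,dc=\frac{\gamma\,\mathbb E|\mu_\gamma|^2}{2(1+\gamma)}-\frac12\int_0^\gamma c(1+c)\varphi(c)\,dc.\tag{16}$$

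By Tweedie's formula, the score of $Z(\gamma)$ relative to $Q_a$ is $(\mu_\gamma-a)/(1+\gamma)$. The Jacobian of $\mu_\gamma$ in $Z(\gamma)$ is $(1+\gamma)H_\gamma$. Conditioning on $W$ therefore adds $(1+\gamma)H_\gamma G$ to the score.

As in Aras et al. (2019), we apply the Gaussian logarithmic Sobolev inequality to the conditional law. For any $a=a_W$,
$$\mathbb E\,\mathsf{KL}\big(\operatorname{Law}(Z(\gamma)|W)\,\|\,Q_a\big)\le\frac{\gamma(1+\gamma)}2\,\mathbb E\Big|\frac{\mu_\gamma-a}{1+\gamma}+(1+\gamma)H_\gamma G\Big|^2.\tag{17}$$

Take $a=0$. The cross term has mean zero, and the left side equals (16) plus $I(Z(\gamma);W)$. Hence
$$I(X;W)\le I(Z(\gamma);W)\le\tfrac32\mathcal A+27\varphi(\gamma)\le29\mathcal A.$$

Now take $a=\mathbb E[\mu_\gamma|W]$. By (1) and monotonicity of the mean squared error,
$$\mathbb E|\mu_\gamma-a|^2\le2I(\mu_\gamma;W)\le58\mathcal A.$$
So the right side of (17) is at most $C\mathcal A$.

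Given $Z(\gamma)$, the rest of the path is independent of $W$. Its contribution to the relative entropy with respect to the Gaussian channel is
$$\frac12\int_\gamma^\infty\frac{\mathbb E|\mu_c-a|^2}{(1+c)^2}\,dc=\frac{\mathbb E|\mu_\gamma-a|^2}{2(1+\gamma)}+\frac12\int_\gamma^\infty(1+c)\varphi(c)\,dc\le C\mathcal A.$$
Since $X=\lim_{c\to\infty}Z(c)/c$, data processing gives $\mathbb E\,\mathsf{KL}(\operatorname{Law}(X|W)\|\mathcal N(a_W,\mathrm I))\le C\mathcal A$. ∎

*Proof of Lemma 5.* We may assume $\delta\le1/6$. Then $z_k\ge1/2$ implies $z_{k+1}\ge1/2$. Let $j$ be the last index with $z_j<1/2$, or $j=0$ if there is none. Take the orbit with $z_j'=z_j$.

Put $\epsilon_k=|z_k-z_k'|$ and $\kappa_k=2/((1+z_k)(1+z_k'))$. Since $|f_2(z_k)-f_2(z'_k)|=\kappa_k\epsilon_k$,
$$\epsilon_{k+1}\le\kappa_k\epsilon_k+\delta,\qquad\epsilon_k\le(\epsilon_{k+1}+\delta)/\kappa_k.$$

After $j$, we have $z_k\ge1/2$. Also $z'_{j+1}\ge1/3$, and $z'_k\ge1/2$ for $k\ge j+2$. So $\kappa_{j+1}\le1$, and $\kappa_k\le8/9$ afterwards.

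Before $j$, we have $z_k<1/2$. Also $z'_{j-1}\le1/3$, and $z'_k\le1/5$ for $k\le j-2$. So $1/\kappa_{j-1}\le1$, and $1/\kappa_k\le9/10$ earlier.

Induction from $\epsilon_j=0$ in both directions gives $\epsilon_k\le9\delta$. ∎
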